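# On the equivalence of path-following methods for two homogeneous self-dual formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mizuno and Todd found that path-following methods for the homogeneous self-dual formulations of Ye, Todd, and Mizuno and of Nesterov, Todd, and Ye are only partly equivalent. We show that the equivalence becomes complete when the centering equations of the second formulation are normalized by the duality gap. With secant scalings, this extends to arbitrary proper cones. We then compare the unmodified methods for linear programming, in $\ell_2$-neighborhoods of radius below an absolute constant. Short-step iterates with reciprocal centering parameters stay within relative distance $O(1/\sqrt n)$ at all iterations. To gain a factor $\epsilon$, the largest-step method needs at most $O(1+\ln(1/\epsilon))$ more iterations on the second formulation than on the first, uniformly in the dimension and the data. The two counts agree to leading order whenever they are large compared with this term. The term cannot be removed: unless it terminates, the largest-step method for the second formulation converges linearly with ratio exactly $1/2$.

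## 1. Introduction

Ye, Todd, and Mizuno [15] embedded a linear program in a self-dual problem whose duality gap is driven to zero. Nesterov, Todd, and Ye [10] proposed a related system in which the gap is driven to infinity. Mizuno and Todd [7] showed that a projective map identifies the central paths, the neighborhoods, and the potential-reduction methods of the two formulations. For path-following methods, their Theorem 1 gives only a partial equivalence. Predictor-corrector methods correspond, and so do long-step methods with centering parameter above $1/2$. Short-step and largest-step methods do not, and parameters between $0$ and $1/2$ have no path-following counterpart. We know of no later sharpening of this comparison.

Here we treat the missing cases in two ways. First, we attach a weight $\omega$ to the centering equations, the usual choice being $\omega=1$. All four kinds of method correspond exactly when the two weights sum to one, and this condition is necessary for full steps (Theorem 1). Section 6 extends this result, and a plane-search version of the potential-reduction equivalence, to arbitrary proper cones.

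Second, we keep the usual Newton direction in both formulations. These results are for linear programming and for $\ell_2$-neighborhoods of radius below an absolute constant. Short-step methods with reciprocal parameters remain close forever (Theorem 2). If $T_1$ and $T_2$ are the numbers of largest steps needed to gain a factor $\epsilon$, then for every integer $M\ge1$

$$T_2\le T_1+C(1+\ln(1/\epsilon)),\qquad T_1\le(1+4/M)T_2+C2^M(1+\ln(1/\epsilon)),$$

where $C$ is an absolute constant (Theorem 3). Theorem 4 gives exact limiting rates, with no nondegeneracy assumption. An example shows that the error terms in Theorem 2 and in the first inequality have the right order.

Several ingredients come from earlier work. Our Lemma 1 restates Lemma 2 of [7], and the direction of weight zero occurs in Section 4 of [7] as a reparametrization. What we add there is its interpretation as a Newton step toward the corresponding center. Applying Newton's method to transformed centering equations is familiar from Darvay [3], and its interplay with projective maps from Bayer and Lagarias [1]. The curvature used in Section 4 is due to Sonnevend, Stoer, and Zhao [12]. Its integral estimates iteration counts up to constant factors [16], and, for the predictor-corrector method, exactly as the radius tends to zero [9]. Theorem 3 instead gives leading constant one at a fixed radius. Superlinear convergence of the largest-step method [8] in the setting of the first formulation is known [6, 2, 5].

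## 2. The two formulations

Consider minimizing $c^Tx$ subject to $Ax=b$, $x\ge0$, where $A$ has $n$ columns and full row rank. Choose $y^0$ and positive $x^0,\tau^0,s^0,\kappa^0$. Put $\nu:=n+1$, $\mu^0:=((x^0)^Ts^0+\tau^0\kappa^0)/\nu$, and

$$b^0:=b\tau^0-Ax^0,\qquad c^0:=c\tau^0-A^Ty^0-s^0,\qquad g^0:=b^Ty^0-c^Tx^0-\kappa^0 .$$

Let $W$ be the $(\nu+1)$-dimensional space of solutions $z=(y,x,\tau,\theta,s,\kappa)$ of

$$Ax-b\tau+b^0\theta=0,\qquad -A^Ty+c\tau-c^0\theta-s=0,\qquad b^Ty-c^Tx-g^0\theta-\kappa=0, \tag{1}$$

and let $\rho(z):=((b^0)^Ty-(c^0)^Tx-g^0\tau)/(\nu\mu^0)$. From now on we append $\tau$ to $x$ and $\kappa$ to $s$. Skew-symmetry of (1) gives

$$\mu(z):=x^Ts/\nu=\mu^0\,\theta(z)\rho(z). \tag{2}$$

We call $\mu(z)$ the *gap*. The chosen point $z^0$ lies in $W$, with $\theta=\rho=1$. If $x=s=0$, then (2) and its polarization against $z^0$ give $\theta\rho=\theta+\rho=0$, and hence $z=0$. So we may identify $z$ with $(x,s)$.

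Problem (HSDP$_1$) of [15] minimizes $\theta$ over the nonnegative points of $W$ with $\rho=1$. Problem (HSDP$_2$) of [10] seeks a recession direction of the set of nonnegative points with $\theta=1$. Let $F_1$ and $F_2$ be the strictly feasible sets. The map $\Phi(z):=z/\theta(z)$ is a bijection from $F_1$ to $F_2$, and $\mu(z)\mu(\Phi(z))=(\mu^0)^2$.

Products and quotients of vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. Define

$$\delta(z):=xs/\mu(z)-e\in e^\perp,\qquad N_i(\beta):=\{z\in F_i:\|\delta(z)\|\le\beta\}.$$

Since $\Phi$ preserves $\delta$, it maps $N_1(\beta)$ onto $N_2(\beta)$, and likewise in any other norm.

The directions of $F_1$ and $F_2$ form the spaces $L_1:=\ker\rho$ and $L_2:=\ker\theta$. By (2), $\Delta x^T\Delta s=0$ on each of them. As usual, it follows that a point of $F_i$ is determined by $xs$, and that $\Delta\mapsto s\Delta x+x\Delta s$ maps $L_i$ bijectively onto $\mathbf R^\nu$ when $x,s>0$. We also use two standard facts [15]. There is a smooth central path $z(\mu)\in F_1$, $\mu>0$, on which $xs=\mu e$. And (HSDP$_1$) has a strictly complementary optimal solution.

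## 3. Directions that correspond exactly

For $z\in F_i$ with gap $\mu$, let $Z_i(z;r,\sigma):=z+\Delta$, where $\Delta\in L_i$ solves

$$s\Delta x+x\Delta s=(r-1)xs+\sigma(\mu e-xs). \tag{3}$$

The new point $z^+$ has gap $r\mu$, and for $r>0$

$$r\,\delta(z^+)=(r-\sigma)\,\delta(z)+\Delta x\Delta s/\mu. \tag{4}$$

**Lemma 1.** *If $z\in F_1$ and $r>0$, then $\Phi(Z_1(z;r,\sigma))=Z_2(\Phi(z);1/r,\sigma/r)$.*

**Proof.** Equation (3) says that $sx^++xs^+=(1+r-\sigma)xs+\sigma\mu e$, and $\theta(z^+)=r\theta(z)$ by (2). Dividing by $r\theta(z)^2$ gives the equation defining the right-hand side. $\square$

For any real $\omega$, the center of $F_i$ with gap $\hat\mu$ is the unique solution in $F_i$ of

$$\mu(z)^\omega\delta(z)=0,\qquad \mu(z)=\hat\mu. \tag{5}$$

Take $\hat\mu=\gamma\mu$, where $\mu$ is the current gap. Newton's method for (5) requires $\mu'(z)\Delta=(\gamma-1)\mu$ and $\delta'(z)\Delta=-(1+\omega(\gamma-1))\delta$. Since then $\mu\,\delta'(z)\Delta=s\Delta x+x\Delta s-(\gamma-1)xs$, the Newton step of *weight* $\omega$ and size $\alpha$ is (3) with

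$$r=1+\alpha(\gamma-1),\qquad \sigma=\alpha(1+\omega(\gamma-1)). \tag{6}$$

Weight one gives the usual right-hand side $\gamma\mu e-xs$. Weight zero gives $\mu e+(\gamma-2)xs$, with the same coefficient matrix.

We consider the four kinds of method in [7].

- A *short-step* method takes full steps ($\alpha=1$) with fixed $\gamma$.
- A *largest-step* method takes full steps, moving $\gamma$ away from $1$ (downward in $F_1$, upward in $F_2$) for as long as the Newton point stays in the neighborhood.
- A *long-step* method fixes $\gamma$ and increases $\alpha$ for as long as the point stays in the neighborhood.
- A *predictor-corrector* method alternates a full step with $\gamma=1$ and a long step with $\gamma=0$ in $F_1$, or $\gamma=\infty$ in $F_2$. The latter means the limit of the direction divided by $\gamma$, so that $(r,\sigma)=(1+\alpha,\alpha\omega)$.

If the neighborhood is never left, the limit yields an optimal solution or a recession direction, and the method *terminates*.

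**Theorem 1.** *Let $\omega_1+\omega_2=1$, $\gamma_1>0$, $\alpha_1>0$, and $r:=1+\alpha_1(\gamma_1-1)>0$. The Newton steps from $z\in F_1$ and from $\Phi(z)$ correspond under $\Phi$ when*

$$\gamma_2=1/\gamma_1,\qquad \alpha_2=\alpha_1\gamma_1/r .$$

*Hence short-step, largest-step, long-step, and predictor-corrector methods with these weights, reciprocal centering parameters, and corresponding starting points and neighborhoods generate corresponding iterates.*

*Conversely, suppose that full steps from a noncentral point correspond, with $0<\gamma_1\ne1$. Then $\gamma_1\gamma_2=1$ and $\omega_1+\omega_2=1$.*

**Proof.** Substitution gives

$$1+\alpha_2(\gamma_2-1)=1/r,\qquad \alpha_2(1+\omega_2(\gamma_2-1))=\alpha_1(1+\omega_1(\gamma_1-1))/r,$$

so Lemma 1 applies. The map $\alpha_1\mapsto\alpha_2$ is increasing and fixes $1$. Thus full steps correspond, as do longest steps. For the predictor, Lemma 1 sends $(1-\alpha_1,\alpha_1(1-\omega_1))$ to $(1+\alpha_2,\alpha_2\omega_2)$, with $\alpha_2=\alpha_1/(1-\alpha_1)$.

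For the converse, the gaps force $\gamma_2=1/\gamma_1$. At a noncentral point the step determines $\sigma$, so $1+\omega_2(\gamma_2-1)=1+(1-\omega_1)(\gamma_2-1)$. $\square$

In particular, the usual method for (HSDP$_1$) is the weight-zero method for (HSDP$_2$), and nothing special happens at $\gamma_1=1/2$. The pair studied in [7] has $\omega_1+\omega_2=2$.

## 4. Full-step methods with the usual direction

We now take $\omega_1=\omega_2=1$ and transfer the iterates for (HSDP$_2$) to $F_1$ by $\Phi^{-1}$. By Lemma 1, the full steps that multiply the gap in $F_1$ by $r$ are

$$\text{method 1: } Z_1(z;r,r),\qquad\text{method 2: } Z_1(z;r,1). \tag{7}$$

In this section and the next, $\lambda>0$ is a sufficiently small absolute constant and $0<\beta\le\lambda^2$. Constants in $O(\cdot)$ are absolute and do not depend on $\lambda$.

Fix a center $\bar z=z(\bar\mu)$. Each $\xi\in\mathbf R^\nu$ splits uniquely as $P\xi+Q\xi$ with $(\bar xP\xi,\bar sQ\xi)\in L_1$. The two parts are orthogonal, so $\|P\|,\|Q\|\le1$. Put $p:=Pe$, $q:=Qe$, and $K(\bar\mu):=\|pq\|\le\nu/2$. Define

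$$h(\mu):=\min\{\lambda,\sqrt{\beta/K(\mu)}\},\qquad \ell(\mu):=\mu h(\mu).$$

Choose $0<h\le h(\bar\mu)$ and let $g:=h^2pq/\beta$, so that $\|g\|\le1$. The *chart at $\bar\mu$* assigns to $z$ the coordinates

$$t:=\frac{\bar\mu-\mu(z)}{\bar\mu h},\qquad d:=\frac{\delta(z)}{\beta},$$

with norm $|t|+\|d\|$. Let $\Omega:=\{(t,d):|t|\le10,\ d\in e^\perp,\ \|d\|\le1\}$. Every point of $\bar z+L_1$ can also be written uniquely as

$$x=\bar x(e-htp+\beta P\xi),\qquad s=\bar s(e-htq+\beta Q\xi),\qquad \xi\in e^\perp, \tag{8}$$

with the same $t$.

**Lemma 2.** *(a) Each $(t,d)\in\Omega$ represents exactly one point of $N_1(\beta)$. Its $\xi$ is an $O(1)$-Lipschitz function of $(t,d)$, and $\xi=d-t^2g+O(\lambda)$.*

*(b) For $(t,d)\in\Omega$ and $0\le u\le2$, the full step of method $i$ that increases $t$ by $u$ ends in $F_1$, with*

$$d^+=u^2g+E_i(t,d,u).$$

*Here $E_i$ has norm and Lipschitz constant $O(\lambda)$, and $E_2-E_1=-hud+O(\lambda h)$.*

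**Proof.** Multiplying out (8), we find that $(xs-\mu e)/(\beta\bar\mu)=(1-ht)d$ equals

$$G(t,\xi):=\xi+t^2g+R(t,\xi),\qquad R(t,\xi):=-ht(p\,Q\xi+q\,P\xi)+\beta(P\xi)(Q\xi).$$

Since $|p_j||1-p_j|\le K(\bar\mu)$, we have $h\|p\|_\infty\le h(1+\sqrt{K(\bar\mu)})\le2\lambda$, and similarly for $q$. Hence $R$ is a homogeneous quadratic map into $e^\perp$ of norm $O(\lambda)$. Also, (8) is positive whenever $t$ and $\xi$ are $O(1)$.

For $(t,d)\in\Omega$, the map $\xi\mapsto(1-ht)d-t^2g-R(t,\xi)$ is a contraction of the ball of radius $200$ in $e^\perp$. Its fixed point has the properties in (a). Uniqueness holds because $xs$ determines the point.

Let the step change $(t,\xi)$ by $(u,\zeta_i)$. Subtracting $(r-1)\mu e$ from both sides of (3) gives $G'(t,\xi)(u,\zeta_i)=-(1+\sigma-r)G(t,\xi)$. Now $\sigma-r$ is $0$ for method 1, and it is $1-r=hu/(1-ht)$ for method 2. Therefore

$$G'(t,\xi)(u,\zeta_i)=-G(t,\xi)-(i-1)hud .$$

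The derivative of $G$ in $\xi$ is within $O(\lambda)$ of the identity. So $\zeta_i$ is $O(1)$ and $O(1)$-Lipschitz in $(t,d,u)$, and $\zeta_2-\zeta_1=O(h)$. As $G$ is quadratic,

$$(1-h(t+u))\,d^+=u^2g+R(u,\zeta_i)-(i-1)hud,$$

and (b) follows. $\square$

Short-step methods can be compared at once.

**Theorem 2.** *Let $\beta\le\lambda^2$ and $0<1-\gamma\le\frac12\sqrt{\beta/\nu}$. Apply the usual short-step methods with $\gamma_1=\gamma$ and $\gamma_2=1/\gamma$, starting from corresponding points of $N_1(\beta)$ and $N_2(\beta)$. The iterates $z_1^k,z_2^k$ stay in these neighborhoods, and for all $k$*

$$\|\Phi(z_1^k)/z_2^k-e\|=O(\beta(1-\gamma)),$$

*where the quotient is taken over the $2\nu$ components of $(x,s)$.*

**Proof.** After transfer to $F_1$, the $k$th iterates have the same gap $\bar\mu$. Use the chart at $\bar\mu$ with $h=2(1-\gamma)\le h(\bar\mu)$, so that $t=0$ and $u=1/2$. Lemma 2(b) gives $\|d_i^+\|\le1/4+O(\lambda)\le1$ and $\|d_1^+-d_2^+\|\le\frac12\|d_1-d_2\|+O(h)$. By induction, $d_1-d_2=O(h)$ at every iteration. Lemma 2(a) and (8) turn this into a relative distance $O(\beta h)$. The two points have the same $\theta$, so $\Phi$ preserves that distance. $\square$

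Largest steps are harder to compare, since the gaps drift apart. From now on each chart uses $h=h(\bar\mu)$. Call $\bar\mu$ *curved* if $h(\bar\mu)<\lambda$; in that case $\|g\|=1$. Let $S_i$ be the largest-step map of method $i$ on $N_1(\beta)$. A terminal point has gap zero and is fixed by $S_i$.

**Lemma 3.** *(a) If $|\mu-\bar\mu|\le10\ell(\bar\mu)$, then $h(\mu)/h(\bar\mu)$ and $\ell(\mu)/\ell(\bar\mu)$ are $1+O(\lambda)$.*

*(b) Suppose a largest step goes from gap $\mu$ to gap $\mu^+$. Then $\mu-\mu^+\ge0.9\ell(\mu)$. Every positive $\bar\mu\in[\mu^+,\mu]$ satisfies $h(\bar\mu)\ge h(\mu)/2$, and if $\bar\mu$ is curved, then $\mu-\bar\mu\le4\ell(\bar\mu)$.*

*(c) Let $\bar\mu$ be curved. On $\Omega$, the map $S_i(t,d)-(t+1,g)$ has norm and Lipschitz constant $O(\lambda)$, and $S_2-S_1=O(h)$. At points where $d=g+O(\lambda)$,*

$$S_2-S_1=(h/2,0)+O(\lambda h).$$

**Proof.** (a) Take the step with $u=1$ from $z(\mu)$, whose coordinates are $(t,0)$. By (4), $\|d^+\|=(1-r)^2K(\mu)/(r\beta)$, where $1-r=h/(1-ht)$. Comparison with Lemma 2(b) gives $h^2K(\mu)/\beta=\|g\|+O(\lambda)$. Thus

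$$h^2/h(\mu)^2=\max\{h^2/\lambda^2,\|g\|\}+O(\lambda)=1+O(\lambda).$$

Also $\mu/\bar\mu=1+O(\lambda)$.

(b) In the chart at $\mu$, we have $\|d^+\|\le0.81+O(\lambda)<1$ for $u\le0.9$. This proves the first claim.

Now let $\bar\mu$ be curved, and suppose that $\mu-\bar\mu>4\ell(\bar\mu)$. The trial points (7) are affine in $r$. So $N_1(\beta)$ contains three equally spaced collinear points with $t=-4,-2,0$ in the chart at $\bar\mu$. The second difference of their $\xi$'s is zero. By Lemma 2(a), the second difference of their $d$'s is $8g+O(\lambda)$, which is impossible because its norm is at most $4$.

The bound on $h(\bar\mu)$ now follows from (a) when $\bar\mu$ is curved, and it is trivial otherwise.

(c) Since $\|d^+\|=u^2+O(\lambda)$, the step ends at some $u_i=1+O(\lambda)$ with $\|d^+\|=1$. On $[0.9,1.1]$, the function $u\mapsto\|u^2g+E_i\|$ has derivative $2u+O(\lambda)\ge1$. Hence $u_i$ is $O(\lambda)$-Lipschitz in $(t,d)$, and $u_2-u_1=O(h)$. The Lipschitz claim follows, and

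$$d_2^+-d_1^+=2(u_2-u_1)g-hd+O(\lambda h)=O(h).$$

Both $d_i^+$ are unit vectors, so their difference is orthogonal to their sum $2g+O(\lambda)$. If $d=g+O(\lambda)$, this forces $2(u_2-u_1)-h=O(\lambda h)$, and then $d_2^+-d_1^+=O(\lambda h)$. $\square$

Thus method 2 gains slightly on method 1 where the path is curved. To show that this advantage persists, we use an invariant-cone argument of the kind familiar in dynamical systems. Say that $z'$ *leads* $z$ if $z'$ is terminal or

$$\mu(z)-\mu(z')\ge\ell(\mu(z))\,\|d(z')-d(z)\|.$$

This holds whenever the left side is at least $2\ell(\mu(z))$.

**Lemma 4.** *Let $z,z'\in N_1(\beta)$, with $\mu(z)$ curved.*

*(a) If $\mu(z')\le\mu(z)$, then $S_i^3z'$ leads $z$.*

*(b) If $z'$ leads $z$, then $S_iz'$ leads $S_iz$.*

*(c) If $z'$ leads $z$ and is the result of a largest step, then $S_2z'$ leads $S_1z$.*

**Proof.** In the chart at $\mu(z)$, write $z=(0,d)$ and $z'=(t',d')$. Each step from $0\le t\le2$ increases $t$ by at least $0.9$, which gives (a).

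The image of $z$ has $t=1+O(\lambda)$. By Lemma 3(a), it suffices in (b) and (c) that the difference $(\Delta t,\Delta d)$ of the two images satisfy $\Delta t\ge2\|\Delta d\|$. This is clear if $t'>10$. Otherwise $\|d'-d\|\le t'\le10$, and Lemma 3(c) gives

$$S_iz'-S_iz=(t',0)+O(\lambda t').$$

This proves (b). In case (c), the predecessor of $z'$ has $-4\le t\le10$ by Lemma 3(b). So $d'=g+O(\lambda)$ by Lemma 3(c), and

$$S_2z'-S_1z=(t'+h/2,0)+O(\lambda(t'+h)).\qquad\square$$

Start both methods at one point of $N_1(\beta)$, with gap $\mu_*$. For $0<\epsilon<1$, let $T_i$ be the number of iterates of method $i$ with gap in $J:=(\epsilon\mu_*,\mu_*]$. Equivalently, $T_1$ steps are needed to reduce the gap in $F_1$ by the factor $\epsilon$, and $T_2$ steps to raise the gap in $F_2$ by the factor $1/\epsilon$. Put $\Lambda:=\ln(1/\epsilon)$.

**Theorem 3.** *For every linear program, every $\beta\le\lambda^2$, and every integer $M\ge1$,*

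$$T_2\le T_1+6\Lambda/\lambda+7, \tag{9}$$

$$T_1\le(1+4/M)\,T_2+3\cdot2^M\Lambda/\lambda+M+5. \tag{10}$$

*Consequently $T_2/T_1\to1$ along any sequence of instances for which $T_1/(1+\Lambda)\to\infty$.*

**Proof.** By Lemma 3(b), a step from gap $\mu$ lowers $\ln\mu$ by at least $0.9h(\mu)$. So for either method and any $\eta>0$,

$$\text{at most } 1+\Lambda/(0.9\eta)\text{ iterates have gap }\mu\in J\text{ with }h(\mu)\ge\eta. \tag{11}$$

We say that a step from $\mu$ to $\mu^+$ *covers* $(\mu^+,\mu]$.

*Proof of (9).* Divide the first $T_1$ steps of method 1 into those starting at a gap that is not curved, and maximal runs of the remaining steps. By (11), there are at most $1+\Lambda/(0.9\lambda)$ steps of the first kind, and hence at most $2+\Lambda/(0.9\lambda)$ runs.

Consider a run of $j$ steps from $z$. Let $z'$ be the first iterate of method 2 with gap at most $\mu(z)$. By Lemma 4(a) and (c), $S_2^{j+3}z'$ leads $S_1^jz$. So at most $j+3$ iterates of method 2 have gaps covered by the run.

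Gaps covered by steps of the first kind have $h\ge\lambda/2$, by Lemma 3(b). By (11), they account for at most $1+2\Lambda/(0.9\lambda)$ iterates of method 2 in $J$. Adding these bounds gives (9).

*Proof of (10).* Let $z$ be an iterate of method 2 with $h(\mu(z))\le2^{-M}\lambda$. Put $z^j:=S_2^jz$ and $\tilde z^j:=S_1^jz$. By Lemma 3(a) and (c) and induction,

$$h(\mu(\tilde z^j))\le1.1^j\,2^{-M}\lambda<\lambda\qquad(0\le j\le M),$$

so these gaps are curved. Let $D_j$ be the distance from $z^j$ to $\tilde z^j$ in the chart at $\mu(\tilde z^j)$. As long as $D_j\le1$, Lemma 3(c) and the change of chart give

$$D_{j+1}\le(1+O(\lambda))D_j+O(\lambda2^{j-M})\le\tfrac32D_j+\tfrac14\,2^{j-M}.$$

Since $D_0=0$, induction yields $D_j\le2^{j-M-1}$ for $j\le M$. Thus $D_M\le1/2$, and Lemma 3(b) gives $\mu(\tilde z^{M+1})\le\mu(z^M)$.

Let $z'$ be the first iterate of method 1 with gap at most $\mu(z)$. By Lemma 4(a) and (b), $S_1^{M+4}z'$ leads $\tilde z^{M+1}$. Hence at most $M+4$ iterates of method 1 have gaps covered by the $M$ steps from $z$ to $z^M$.

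Now go through the iterates of method 2 until $J$ is covered. Take a block of $M$ steps when $h\le2^{-M}\lambda$, and a single step otherwise. There are at most $T_2/M+1$ blocks. Gaps covered by single steps have $h\ge2^{-M-1}\lambda$. By (11),

$$T_1\le(M+4)(T_2/M+1)+1+2^{M+1}\Lambda/(0.9\lambda),$$

which implies (10).

For the last assertion, divide (9) and (10) by $T_1$, pass to the limit, and then let $M\to\infty$. $\square$

We do not know whether (10) can be replaced by an additive bound like (9).

## 5. Rates of convergence

We next show that the two usual methods do differ near the solution set. In this section, $\lesssim$ hides constants that may depend on the problem.

**Lemma 5.** *Let $\beta\le\lambda^2$, and let $z^{k+1}=Z_1(z^k;r_k,\sigma_k)$ be an infinite sequence in $F_1$. Suppose that $\|\delta(z^k)\|=\beta$, $0<r_k\le\bar r<1$, and $0\le\sigma_k\le3/2$ for all $k$. Then*

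$$|\sigma_k-r_k|-r_k\to0 .$$

**Proof.** Let $z^*$ be a strictly complementary solution. Interchanging $x_j$ and $s_j$ where necessary, we may assume that $x^*>0$ and $s^*=0$. Let $z\in N_1(\beta)$ have gap $\mu\le\mu^0$. Since $z-z^*$ and $z-z^0$ lie in $L_1$,

$$s^Tx^*=\nu\mu,\qquad x^Ts^0+s^Tx^0=\nu(\mu+\mu^0).$$

Together with $xs\ge(1-\beta)\mu e$, this shows that each $x_j$ has exact order $1$ and each $s_j$ has exact order $\mu$.

Let $\Delta^a:=Z_1(z;0,0)-z$. We recall the argument for the bound $\|\Delta^a\|\lesssim\mu$ of Ye and Anstreicher [14]. Orthogonality gives $\|\sqrt{x/s}\,\Delta^as\|\le\sqrt{\nu\mu}$, so $\|\Delta^as\|\lesssim\mu$. The space $U:=\{v:(v,0)\in L_1\}$ is orthogonal to $\Delta^as$ and to $s=s-s^*$. It is therefore orthogonal to $(s/x)\Delta^ax=-s-\Delta^as$. Thus $\Delta^ax$ minimizes $\sum_j(s_j/x_j)v_j^2$ over $\{v:(v,\Delta^as)\in L_1\}$. This set contains a vector of norm $\lesssim\|\Delta^as\|$, and the weights have bounded ratios. Hence $\|\Delta^ax\|\lesssim\mu$.

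On the central path, $\Delta^a=-\mu z'(\mu)$. So $x(\mu)$ is Lipschitz on $(0,\mu^0]$.

Now write $x=x(\mu)(e+v)$ and $s=s(\mu)(e+w)$. By Lemma 2(a), $v$ and $w$ are $O(\beta)$. Define $v^c,w^c$ in the same way for $z^c:=Z_1(z;1,1)$. They are orthogonal, and (3) becomes

$$(e+w)v^c+(e+v)w^c=vw .$$

Therefore $\|v^c+w^c\|\le\|v\|\|w\|+O(\beta)\|v^c+w^c\|$, and so $\|v^c\|\le\|v\|/10$.

The step (3) equals $\sigma(z^c-z)+(1-r)\Delta^a$. For $0\le\sigma\le3/2$ we have $|1-\sigma|+\sigma/10\le1-\sigma/5$. Hence, for large $k$,

$$\|v^{k+1}\|-(1-\sigma_k/5)\|v^k\|\lesssim\mu(z^k).$$

The gaps are summable, so $\sum_k\sigma_k\|v^k\|<\infty$. It follows that $\|\Delta x^k\|\lesssim\sigma_k\|v^k\|+\mu(z^k)\to0$. Also $\|\Delta s^k\|\lesssim\mu(z^k)$, because $s^k$ and $s^{k+1}$ both satisfy this bound. The last term of (4) thus tends to zero, and taking norms in (4) proves the lemma. $\square$

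**Theorem 4.** *Apply one of the following methods to (HSDP$_2$) for any linear program, in $N_2(\beta)$ with $\beta\le\lambda^2$, and suppose that it does not terminate. Then the ratio of successive gaps in $F_2$ tends to*

*(a) $2$, for the usual largest-step method;*

*(b) $\infty$, for the largest-step method of weight zero;*

*(c) $3-2/\gamma_2$, for the usual long-step method with $\gamma_2\ge3$;*

*(d) $2\gamma_2-1$, for the long-step method of weight zero with $\gamma_2\ge3$.*

**Proof.** Transfer the iterates to $F_1$, so that the ratio in question is $1/r_k$. After the first step, $\|\delta(z^k)\|=\beta$.

For largest steps, Lemma 3(b) keeps $r_k$ away from $1$. We have $\sigma_k=1$ in (a) and $\sigma_k=r_k$ in (b). Lemma 5 gives $r_k\to1/2$ and $r_k\to0$, respectively.

For long steps, (6) and Lemma 1 give $\sigma=\chi(1-r)$, where $\chi=\gamma_2/(\gamma_2-1)$ in (c) and $\chi=1/(\gamma_2-1)$ in (d). In both cases $0<\chi\le3/2$. Since $\|\Delta x\Delta s\|/\mu\lesssim(1-r)^2$, equation (4) shows that all steps with $1-r$ below a fixed positive number remain in $N_1(\beta)$. So $1-r_k$ and $\sigma_k$ are bounded away from zero. Lemma 5 now gives $\sigma_k-2r_k\to0$, that is, $1/r_k\to1+2/\chi$. $\square$

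By Theorem 1, parts (b) and (d) describe the usual methods for (HSDP$_1$); part (b) is the known superlinear convergence. By (c), no large value of $\gamma_2$ lets the usual long-step method for (HSDP$_2$) attain the limiting factor $3$. In contrast, $\gamma_1=1/10$ gives the factor $19$.

A small example shows that the error terms in Theorem 2 and in (9) have the right order. Take $n=1$, $A=b=1$, $c=0$, $y^0=0$, and all other initial values equal to $1$. Then $x=e$ throughout $F_1$, so (4) reads $r\delta^+=(r-\sigma)\delta$. Start at a point with $\|\delta\|=\beta$.

After one short step, method 1 is central, whereas method 2 has $\|\delta\|=\beta(1-\gamma)/\gamma$. With largest steps, method 1 terminates at once and method 2 takes $r=1/2$ forever. Thus $T_1=1$ and $T_2=\lceil\log_2(1/\epsilon)\rceil$.

## 6. Extensions

The exact results do not require a self-scaled cone. Let $x$ (including $\tau$) lie in a proper cone with a $\nu$-logarithmically homogeneous self-concordant barrier $\varphi$ (including $-\ln\tau$). Let $s$ lie in the dual cone, with conjugate barrier $\varphi_*$. The definitions of $W,L_i,F_i,\Phi$ and identity (2) carry over, with $\mu=\langle s,x\rangle/\nu$. The centers solve $s+\mu\varphi'(x)=0$. By orthogonality, $\Delta\mapsto H\Delta x+\Delta s$ is a bijection from $L_i$ onto the dual space for every positive definite $H$.

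We consider three kinds of step.

The first uses a *secant scaling*: a self-adjoint positive definite $H$ that depends only on the ray through $z$ and satisfies $Hx=s$. Such scalings exist for every cone [13] and include that of Nesterov and Todd. We replace (3) by

$$H\Delta x+\Delta s=(r-1)s-\sigma(s+\mu\varphi'(x)) \tag{12}$$

and define weighted steps by (6).

The second is the exact Newton step for $s+\hat\mu\varphi'(x)=0$, as used by Papp and Varga [11].

The third reduces the potential

$$f_i(z):=(\nu+\eta_i)\ln\langle s,x\rangle+B(z),\qquad B(z):=\varphi(x)+\varphi_*(s).$$

Let $\Pi_i(z)\subset L_i$ be spanned by the gradients of $\mu$ and $B$ within $L_i$, in the metric $B''(z)$. It contains the steepest descent direction for $f_i$; such planes go back at least to Gonzaga [4]. A *plane search* minimizes $f_i$ over $(z+\Pi_i(z))\cap F_i$.

The last two steps need not satisfy the secant-type condition (ii) of [7, Section 6].

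**Theorem 5.** *The following hold for every cone and barrier as above.*

*(a) Theorem 1 holds for the steps (12), with any neighborhoods that correspond under $\Phi$.*

*(b) Let $\hat\mu_1\hat\mu_2=(\mu^0)^2$ with $\hat\mu_1>0$, and let $z^+$ be the Newton point for $s+\hat\mu_1\varphi'(x)=0$ from $z\in F_1$. If $\theta(z^+)>0$, then $\Phi(z^+)$ is the Newton point from $\Phi(z)$ for the equation*

$$s+(\mu(z)^2/\hat\mu_2)\,\varphi'(x)=0,$$

*which defines the center of $F_2$ with gap $\hat\mu_2$.*

*(c) If $\eta_1+\eta_2=0$, then $\Phi$ maps the minimizers of the plane search from $z\in F_1$ onto those of the plane search from $\Phi(z)$.*

**Proof.** (a) Pairing (12) with $x$ and using $\langle\varphi'(x),x\rangle=-\nu$ shows that the new gap is $r\mu$. Equation (12) is equivalent to $Hx^++s^+=(1+r-\sigma)s-\sigma\mu\varphi'(x)$, and $\mu\varphi'(x)$ is homogeneous of degree one in $z$. Division by $r\theta(z)$ proves Lemma 1, and the proof of Theorem 1 is unchanged.

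(b) Pairing the displayed equation with $x$ gives $\mu(z)=\hat\mu_2$, so it defines the stated center. The map $\Gamma(z):=s+\hat\mu_1\rho(z)^2\varphi'(x)$ is homogeneous of degree one. By (2), it restricts to the two equations on $F_1$ and $F_2$. Euler's identity $\Gamma'(z)z=\Gamma(z)$ shows that the Newton points are the elements of $\ker\Gamma'(z)$ with $\rho=1$ and with $\theta=1$, respectively. This kernel depends only on the ray through $z$. It is a line, because $\Gamma'(z)$ acts on $L_1$ as the bijection $\Delta\mapsto\hat\mu_1\varphi''(x)\Delta x+\Delta s$. Hence it is spanned by $z^+$.

(c) The kernel of $\mu'$ on either $L_i$ is $L_0:=L_1\cap L_2$. So $\Pi_i(z)=V\cap L_i$, where

$$V:=\{\Delta\in W:\ B''(z)\Delta\text{ is a multiple of }B'(z)\text{ on }L_0\}.$$

The space $V$ depends only on the ray through $z$, and it contains $z$ because $B''(z)z=-B'(z)$. Thus the two search regions are $V\cap F_1$ and $V\cap F_2$, and they correspond under $\Phi$. Finally, $\nu\ln\langle s,x\rangle+B$ is constant on rays, and $\mu(z)\mu(\Phi(z))$ is constant. So $f_2\circ\Phi-f_1$ is constant when $\eta_1+\eta_2=0$. $\square$

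The quantitative comparisons of Sections 4 and 5 have been proved only for linear programming.

## References

1. Bayer, D.A., Lagarias, J.C. (1991): Karmarkar's linear programming algorithm and Newton's method. Math. Program. **50**, 291–330
2. Bonnans, J.F., Gonzaga, C.C. (1996): Convergence of interior point algorithms for the monotone linear complementarity problem. Math. Oper. Res. **21**, 1–25
3. Darvay, Zs. (2003): New interior point algorithms in linear programming. Adv. Model. Optim. **5**, 51–92
4. Gonzaga, C.C. (1991): Search directions for interior linear-programming methods. Algorithmica **6**, 153–181
5. Gonzaga, C.C. (1997): The largest step path following algorithm for monotone linear complementarity problems. Math. Program. **76**, 309–332
6. McShane, K. (1994): Superlinearly convergent $O(\sqrt nL)$-iteration interior-point algorithms for linear programming and the monotone linear complementarity problem. SIAM J. Optim. **4**, 247–261
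7. Mizuno, S., Todd, M.J. (2001): On two homogeneous self-dual approaches to linear programming and its extensions. Math. Program. **89**, 517–534
8. Mizuno, S., Yoshise, A., Kikuchi, T. (1989): Practical polynomial time algorithms for linear complementarity problems. J. Oper. Res. Soc. Japan **32**, 75–92
9. Monteiro, R.D.C., Tsuchiya, T. (2008): A strong bound on the integral of the central path curvature and its relationship with the iteration-complexity of primal-dual path-following LP algorithms. Math. Program. **115**, 105–149
10. Nesterov, Yu.E., Todd, M.J., Ye, Y. (1999): Infeasible-start primal-dual methods and infeasibility detectors for nonlinear programming problems. Math. Program. **84**, 227–267
11. Papp, D., Varga, A. (2025): Interior-point algorithms with full Newton steps for nonsymmetric convex conic optimization. arXiv:2502.16020
12. Sonnevend, G., Stoer, J., Zhao, G. (1991): On the complexity of following the central path of linear programs by linear extrapolation II. Math. Program. **52**, 527–553
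13. Tunçel, L. (2001): Generalization of primal-dual interior-point methods to convex optimization problems in conic form. Found. Comput. Math. **1**, 229–254
14. Ye, Y., Anstreicher, K. (1993): On quadratic and $O(\sqrt nL)$ convergence of a predictor-corrector algorithm for LCP. Math. Program. **62**, 537–551
15. Ye, Y., Todd, M.J., Mizuno, S. (1994): An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm. Math. Oper. Res. **19**, 53–67
16. Zhao, G. (1996): On the relationship between the curvature integral and the complexity of path-following methods in linear programming. SIAM J. Optim. **6**, 57–73
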